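# The $\sqrt{N\log N}$ excitation threshold for closed-loop identification of multi-input BIBO stable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much excitation is needed to identify a linear system that is only known to be causal and BIBO stable. Suppose that the system is initially at rest, the input has finite power and is generated by an unknown feedback law, and the noise is a sub-Gaussian martingale difference sequence. We show that a linear program with no tuning parameter recovers the impulse response in $\ell_1$ whenever the response of every nonzero stable filter to the input has energy that is not $O(\sqrt{N\log N})$. With two or more inputs this rate is exact, logarithm included. Under any smaller rate no estimator is consistent, even with bounded inputs and white Gaussian noise. Sharpness for one input is left open. We also characterize, for white Gaussian noise, the bounded inputs that permit consistent identification when the past input is bounded but unknown.

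**Keywords:** Consistency, Closed-loop identification, Persistent excitation, Impulse response estimation

## 1 Introduction

Deciding whether an experiment is informative enough to determine the plant is a basic problem of system identification. For finitely many parameters the answer is classical. With a deterministic input, least squares is consistent exactly when the smallest eigenvalue of the information matrix diverges (Drygas, 1976; Lai, Robbins and Wei, 1978). Under feedback it suffices that this eigenvalue outgrow the logarithm of the largest one, and this condition is essentially the best possible for least squares (Lai and Wei, 1982).

Falconi, Ferrante and Zorzi (2022) prove that a suitably truncated periodogram is consistent when the generating filter is merely BIBO stable. They apply it to estimate an infinite impulse response as a ratio of two spectral estimates, and they assume a coercive input spectrum to keep the denominator away from zero. This raises the question studied here: if nothing but BIBO stability is known about the plant, what must be required of the input?

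The literature on infinite-order models gives sufficient conditions. These typically bound the input spectrum or the regressor eigenvalues from below, and often prescribe a decay rate for the impulse response (Guo, Huang and Hannan, 1990; Ljung and Wahlberg, 1992; Goldenshluger, 1998; Sarkar, Rakhlin and Dahleh, 2021). The preprint arXiv:2612.44537 removes weighted summability for ARX($\infty$) models under linear feedback. Exact conditions are known for bounded adversarial noise (Mäkilä, 1991; Tse, Dahleh and Tsitsiklis, 1993; Partington, 1994; Partington and Mäkilä, 1994). The closest lower bounds show that adaptively chosen regressors inflate the error of a single linear functional (Khamaru et al., 2021; Lattimore, 2023; Lin et al., 2023). They concern fixed sample sizes and regressors without a convolution structure.

We measure excitation by the energy $E_N(h)$ that the input produces at the output of a stable filter $h$ up to time $N$. For a system at rest in open loop, it is necessary and sufficient that $E_N(h)\to\infty$ for all $h\neq0$. This is an easy benchmark. Our main results are the following.

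1. Let the system be at rest, the input have finite power, and the noise be a sub-Gaussian martingale difference sequence. Under arbitrary feedback, one linear program is strongly consistent provided that $E_N(h)/\sqrt{N\log N}$ is unbounded for all $h\ne0$. In particular, no coercivity is needed.
2. With at least two inputs and an unknown feedback law, no smaller rate suffices for any estimator. Thus the logarithmic threshold of Lai and Wei becomes $\sqrt{N\log N}$.
3. If the input is bounded and its past is unknown, white Gaussian noise requires exactly the same inputs as bounded adversarial noise. Here even a flat input spectrum is not enough.

Section 2 introduces the model and the open-loop benchmark. Section 3 establishes the threshold under feedback. Section 4 treats unknown initial conditions, and Section 5 concludes.

*Notations:* $\ell_1$ is the space of sequences $h(0),h(1),\dots$ in $\mathbb R^m$ whose entries are absolutely summable, and $\|h\|_1$ is the sum of their moduli. The $i$-th channel of $h$ is $h_i$, and $\delta_k$ is the unit pulse at lag $k$. For a signal $w$ and a set of times $I$ we put $\|w\|_I^2=\sum_{t\in I}|w(t)|^2$, and $[N]=\{1,\dots,N\}$. Convolutions start from rest, that is, $(h*u)(t)=\sum_{k=0}^{t-1}h(k)^\top u(t-k)$. We use Young's inequality $\|h*u\|_{[N]}\le\|h\|_1\|u\|_{[N]}$ without comment.

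## 2 Open-loop case

Consider a system with $m$ inputs, initially at rest:
$$
y(t)=(g*u)(t)+v(t),\qquad t\ge1,\qquad g\in\ell_1. \tag{1}
$$
Several outputs can be treated one at a time. Our standing assumption is the following.

**(A1)** For some filtration $(\mathcal F_t)$ and some $\lambda$, the input $u(t)$ is $\mathcal F_{t-1}$-measurable, the noise $v(t)$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{sv(t)}\mid\mathcal F_{t-1}]\le e^{\lambda^2s^2/2}$ for all real $s$.

An estimator $\hat g_N$ is a measurable function of $\{u(t),y(t):t\le N\}$. It is *consistent* if $\|\hat g_N-g\|_1\to0$ in probability, and *strongly consistent* if this holds almost surely. Convergence in $\ell_1$ implies uniform convergence of the transfer function. Define
$$
E_N(h):=\|h*u\|_{[N]}^2 .
$$

The next statement follows from the duality between linear estimation and optimal recovery (Donoho, 1994). We include it for comparison with the closed-loop case.

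**Proposition 1.** *Let $u$ be deterministic. If $E_N(h)\to\infty$ for every nonzero $h\in\ell_1$, there is an estimator that is strongly consistent for all $g\in\ell_1$. Otherwise, when $v$ is normalized white Gaussian noise, no estimator is consistent for all $g\in\ell_1$.*

*Proof.* If $h\neq0$ and $h*u$ has finite energy, the Gaussian output laws under the plants $0$ and $h$ are equivalent. Hence no estimator is consistent for both.

Conversely, let $U_N$ be the matrix of the map $h\mapsto((h*u)(t))_{t\le N}$ on the lags smaller than $N$. Fix a scalar coordinate $\iota$, that is, a lag and a channel, with unit vector $e_\iota$. By the minimax theorem,
$$
\varepsilon_N(\iota):=\min_w\big\{\|U_N^\top w-e_\iota\|_\infty+\|w\|_2\big\}=\max\{e_\iota^\top h:\|h\|_1\le1,\ E_N(h)\le1\}.
$$
A coordinatewise cluster point of the maximizers has $E_M(h)\le1$ for all $M$, so it is zero. Thus $\varepsilon_N(\iota)\to0$.

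For each $n$, let $N_n>N_{n-1}$ be the first time at which the numbers $\varepsilon_{N_n}(\iota)$ with lag smaller than $n$ sum to at most $1/n$. For $N_n\le N<N_{n+1}$, estimate each of these coordinates by $\sum_tw(t)y(t)$, with the minimizing $w$ at time $N_n$, and set the other coordinates to zero. The error is at most
$$
\sum_{k\ge n}\|g(k)\|_1+\|g\|_1/n+W_n,\qquad \mathbb E W_n^2\le\lambda^2/n^2 .
$$
This tends to zero almost surely. $\square$

## 3 Closed-loop case

Now let $u$ be any input allowed by (A1). The law that generates it may be nonlinear, time-varying, randomized and tuned to the plant, and it is not known to the estimator. This is the setting of Lai and Wei (1982). We assume finite power:

**(A2)** $\sup_N\|u\|_{[N]}^2/N<\infty$ almost surely.

Given a positive sequence $\varphi$, we call an input path *$\varphi$-exciting* if
$$
\limsup_{N\to\infty}\frac{E_N(h)}{\varphi(N)}=\infty\qquad\text{for every nonzero }h\in\ell_1 .
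$$

**Theorem 1.** *Let $m\ge2$. There is an estimator that is consistent in every experiment (1) satisfying (A1), (A2) and having an almost surely $\varphi$-exciting input, if and only if*
$$
\liminf_{N\to\infty}\frac{\varphi(N)}{\sqrt{N\log N}}>0 .
$$
*The "if" part also holds for $m=1$.*

The two directions follow from Theorems 2 and 3 below.

### 3.1 A consistent linear program

For a candidate impulse response $\gamma$, correlate the residual with the input:
$$
c_n(\gamma,k):=\sum_{t=k+1}^n\big(y(t)-(\gamma*u)(t)\big)\,u(t-k),\qquad
S_N(\gamma):=\max_{2\le n\le N}\ \max_{0\le k<n}\frac{\|c_n(\gamma,k)\|_\infty}{\sqrt{n\log n}} .
$$
Our estimator is any measurable solution of the linear program
$$
\hat g_N\in\arg\min\big\{\|\gamma\|_1+S_N(\gamma):\ \gamma(k)=0\text{ for }k\ge N\big\}. \tag{2}
$$
It resembles the Dantzig selector of Candès and Tao (2007). The maximum over all earlier sample sizes is what removes the need for tuning. The last step of the proof below is standard in $\ell_1$ regularization (Grasmair, Haltmeier and Scherzer, 2008).

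**Theorem 2.** *Let $m\geq1$ and assume (1), (A1), (A2). Outside a null set, the estimator (2) satisfies $\|\hat g_N-g\|_1\to0$ on every path whose input is $\sqrt{N\log N}$-exciting.*

*Proof.* Put $S(\gamma):=\sup_NS_N(\gamma)$. We first show that $S(g)<\infty$ almost surely. Let $\Omega_P$ be the event that $\|u\|_{[n]}^2\le Pn$ for all $n$. Each entry $X$ of $c_n(g,k)$ is a sum of the $v(t)$ with predictable weights. On $\Omega_P$ the squared weights sum to at most $Pn$. The exponential supermartingale given by (A1) yields
$$
\mathbb P\big(\{X^2>6\lambda^2Pn\log n\}\cap\Omega_P\big)\le2n^{-3}.
$$
There are $mn$ entries for each $n$. The Borel–Cantelli lemma and a union over integer $P$ prove the claim.

Fix a path on which $S(g)<\infty$ and the input is $\sqrt{N\log N}$-exciting. For $\gamma\in\ell_1$ and $h=g-\gamma$,
$$
E_n(h)=\sum_{k<n}h(k)^\top\big(c_n(\gamma,k)-c_n(g,k)\big)\le\|h\|_1\big(S(\gamma)+S(g)\big)\sqrt{n\log n}.
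$$
Therefore $g$ is the only element of $\ell_1$ at which $S$ is finite.

Truncating $g$ to the lags smaller than $N$ does not change $S_N(g)$. Hence
$$
\|\hat g_N\|_1+S_N(\hat g_N)\le\|g\|_1+S(g). \tag{3}
$$
Every subsequence of $\hat g_N$ thus has a further subsequence converging coordinatewise to some $\gamma\in\ell_1$. Each $S_M$ is a continuous function of finitely many coordinates, and $S_M\le S_N$ for $M\le N$. Along that subsequence we therefore have
$$
S(\gamma)\le\liminf S_N(\hat g_N)<\infty .
$$
It follows that $\gamma=g$. Inserting the same inequality in (3) gives $\limsup\|\hat g_N\|_1\le\|g\|_1$. Together with coordinatewise convergence, this implies convergence in $\ell_1$ by Scheffé's lemma. $\square$

**Corollary 1.** *Let $m=1$ and assume (1), (A1). Suppose that $u(1),u(2),\dots$ are samples of a zero-mean stationary ergodic process with finite variance, whose spectral measure $\mu$ has a support of positive Lebesgue measure. Then (2) is strongly consistent.*

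*Proof.* The ergodic theorem gives (A2). It also gives $E_N(h)/N\to\int|H|^2d\mu$ almost surely for all finitely supported $h$ with rational entries, where $H$ is the transfer function of $h$. The square roots of both sides are Lipschitz in $h\in\ell_1$, uniformly in $N$. So the limit holds for all $h\in\ell_1$ simultaneously.

If the limit is zero, the continuous function $H$ vanishes on the support of $\mu$. A nonzero function of the disc algebra cannot vanish on a subset of the circle with positive measure. Hence $h=0$, and Theorem 2 applies. $\square$

Thus an arbitrarily narrow band of excitation identifies the transfer function uniformly over all frequencies. No rate of convergence is asserted.

### 3.2 No smaller rate suffices

**Theorem 3.** *Let $m\ge2$ and $\liminf\varphi(N)/\sqrt{N\log N}=0$. There is a family of experiments (1) satisfying (A1), with $\|g\|_1\le2$, $\|u(t)\|_\infty\le1$ and normalized white Gaussian noise, with the following properties.*

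1. *In each experiment the input is almost surely $\varphi$-exciting. Moreover, almost surely $E_N(h)\log N/\sqrt N\to\infty$ for every nonzero $h\in\ell_1$.*
2. *No estimator of the single coefficient $g_1(0)$ is consistent in all these experiments.*

The rate can be guessed as follows. A coefficient of size $\alpha\approx\sqrt{\log N/N}$ cannot be located among polynomially many lags. Stability allows almost $1/\alpha$ such coefficients, and together they carry energy $N\alpha\approx\sqrt{N\log N}$.

In the proof, the controller draws a second explanation of the data from a posterior distribution. It then uses the first input to make the two explanations agree from that time on. The symmetry between a parameter and a posterior draw is often called the Nishimori identity (Zdeborová and Krzakala, 2016). The following lemma will let us treat all filters $h$ at once.

**Lemma 1.** *Let $w$ be a bounded scalar signal such that $\sum_{t\notin L\mathbb Z}w(t)^2<\infty$ for every power of two $L$. For every nonzero summable scalar filter $\kappa$ there is a constant $C$ such that, for all $N$,*
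$$
\|\kappa*w\|_{[N]}\ge\tfrac12\|\kappa\|_2\|w\|_{[N]}-C .
$$

*Proof.* Write $\kappa=\kappa'+\kappa''$, where $\kappa'$ is the restriction of $\kappa$ to $[0,L)$. Take $L$ so large that $\|\kappa'\|_2-\|\kappa''\|_1\ge\|\kappa\|_2/2$. Let $w'$ be the restriction of $w$ to $L\mathbb Z$. The shifts of $\kappa'$ by multiples of $L$ have disjoint supports, so
$$
\|\kappa'*w'\|_{[N]}\ge\|\kappa'\|_2\big(\|w'\|_{[N]}-\sup|w|\big).
$$
Also $\|\kappa''*w'\|_{[N]}\le\|\kappa''\|_1\|w'\|_{[N]}$. Since $w-w'$ has finite energy, the claim follows. $\square$

*Proof of Theorem 3.* We treat $m=2$ first.

**Step 1: scales.** Choose integers $N_i$ with $\varphi(N_i)\le8^{-i}\sqrt{N_i\log N_i}$, and define $j_i$ by $8^{j_i+1}\le N_i<8^{j_i+2}$. We may assume that $j_i$ is strictly increasing, that $j_i\ge32^i$, and that $j_1$ is as large as needed below. For $j\ge j_1$ put
$$
M_j=8^j,\qquad I_j=(M_j,M_{j+1}],\qquad L_j=2^i\ \ (j_i\le j<j_{i+1}),\qquad T_j=M_j/L_j .
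$$
Set $\epsilon_{j_i}=2^{-i-2}$, and $\epsilon_j=j^{-11/10}$ for all other $j$. Then
$$
L_j\le j^{1/5},\qquad T_{j+1}\ge4T_j,\qquad \epsilon_j\ge j^{-11/10},\qquad \sum_{j\ge j_1}\epsilon_j\le\tfrac12 .
$$

**Step 2: the probing signal.** Since $T_j$ is a power of two, there are polynomials $P_j,Q_j$, each with $T_j$ coefficients equal to $\pm1$, such that $|P_j|^2+|Q_j|^2=2T_j$ on the unit circle (Golay, 1961). Define a deterministic signal $r$ as follows. For each $j$, place the coefficients of $P_j$ at the multiples of $L_j$ in $(2M_j,3M_j]$, and those of $Q_j$ at the multiples of $L_j$ in $(4M_j,5M_j]$. Put $r=0$ elsewhere.

For every filter $\zeta$ supported on $(M_j,2M_j]$ we have
$$
2T_j\|\zeta\|_2^2\le\|\zeta*r\|_{I_j}^2\le6T_j\|\zeta\|_2^2 . \tag{4}
$$
Indeed, the responses to the earlier stages, to $P_j$ and to $Q_j$ lie in the disjoint intervals $(M_j,3M_j]$, $(3M_j,5M_j]$ and $(5M_j,7M_j]$. By Parseval's identity the last two have total energy $2T_j\|\zeta\|_2^2$. The Fourier transform of the earlier stages is bounded by $\sum_{i<j}2\sqrt{T_i}\le2\sqrt{T_j}$, so the first response has energy at most $4T_j\|\zeta\|_2^2$.

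**Step 3: two explanations of one stage.** We omit the index $j$ from $T$, $\alpha$, $p$ and $D$. Put
$$
\alpha=\tfrac1{10}\sqrt{\log T/T},\qquad p=\lfloor\epsilon_j/\alpha\rfloor,\qquad D=\lfloor\sqrt T\rfloor .
$$
For large $j_1$ we have $1\le p\le\sqrt T$ and $2D^{-1/2}\le T^{-1/5}$. Among the $T$ multiples of $L_j$ in $(M_j,2M_j]$, fix $p$ disjoint groups of $D$ lags. Let $\pi$ be the law of the filter obtained by choosing one lag in each group, uniformly and independently, and giving it the value $\alpha$. Such a filter has $\ell_1$ norm $p\alpha\in[\epsilon_j/2,\epsilon_j]$. For $a$ in the support of $\pi$, let $z_a$ be the restriction of $a*r$ to $I_j$.

Draw $\xi_j$ from $\pi$, and let $x_j$ be $z_{\xi_j}$ plus an independent standard Gaussian vector. Then draw $\xi_j'$ from the posterior law of $\xi_j$ given $x_j$, conditionally independently of $\xi_j$. The law of $(\xi_j,\xi_j',x_j)$ is unchanged when $\xi_j$ and $\xi_j'$ are swapped. We take these triples independent over $j$.

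Write $a\sim b$ if the filters $a$ and $b$ use the same lag in at least $p/2$ groups. We claim that
$$
\mathbb P(\xi_j\sim\xi_j')\le2T^{-0.06}. \tag{5}
$$
By (4), $\|z_a\|^2\le Z:=6Tp\alpha^2=0.06\,p\log T$. Let
$$
\Lambda_a(x)=\exp\big(z_a^\top x-\|z_a\|^2/2\big),\qquad \Lambda=\sum_a\pi(a)\Lambda_a .
$$
The function $\Lambda$ is the density of $x_j$ with respect to the standard Gaussian law, so $\mathbb P(\Lambda(x_j)<e^{-Z})\le e^{-Z}$. The posterior probability of $b$ is $\pi(b)\Lambda_b/\Lambda$, and $\mathbb E[\Lambda_b(x_j)\mid\xi_j=a]=e^{z_a^\top z_b}\le e^Z$. Therefore
$$
\mathbb P(\xi_j\sim\xi_j')\le e^{-Z}+e^{2Z}\sum_{a\sim b}\pi(a)\pi(b)\le e^{-Z}+e^{2Z}\,2^pD^{-p/2}\le T^{-0.06p}+T^{-0.08p}.
$$
This proves (5).

Put $\Delta_j=\xi_j-\xi_j'$. We always have $\|\Delta_j\|_2^2\le2p\alpha^2$, and $\|\Delta_j\|_2^2\ge p\alpha^2$ unless $\xi_j\sim\xi_j'$. The bounds in (5) are summable over $j$. Hence (4) and the Borel–Cantelli lemma show that, almost surely, for all large $j$,
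$$
\frac{\epsilon_j}{10}\sqrt{T_j\log T_j}\ \le\ \|\Delta_j*r\|_{I_j}^2\ \le\ \sqrt{T_j\log T_j}. \tag{6}
$$
The upper bound holds for every $j$.

**Step 4: one data record, two plants.** For $t\le M_{j_1}$, let $u(t)=0$ and let $y(t)$ be independent standard Gaussian variables. For $t\in I_j$ define
$$
u_1(t)=\sum_{i<j}(\Delta_i*r)(t),\qquad u_2(t)=r(t),\qquad y(t)=\sum_{i<j}(\xi_i*r)(t)+x_j(t).
$$
Both inputs are bounded by $1$. Put $\xi=\sum_j\xi_j$ and $\xi'=\sum_j\xi_j'$, and consider the plants
$$
g=(0,\xi),\qquad g'=(\delta_0,\xi').
$$
The blocks with index larger than $j$ have lags exceeding $M_{j+1}$, so they do not act on $I_j$. Consequently, on $I_j$,
$$
v:=y-g*u=x_j-z_{\xi_j},\qquad v':=y-g'*u=x_j-z_{\xi_j'} .
$$

Let $\mathcal F_t$ be generated by $\xi$, by $v(1),\dots,v(t)$, and by those $\xi_i'$ for which $M_{i+1}\le t$. Then $u(t)$ is $\mathcal F_{t-1}$-measurable. For $t\in I_j$, the only draws $\xi_i'$ entering $\mathcal F_{t-1}$ have $i<j$, and the restriction of $v$ to $I_j$ is standard Gaussian and independent of $\xi_j$ and of all other triples. So $v(t)$ is standard Gaussian and independent of $\mathcal F_{t-1}$.

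Thus, conditionally on $\xi$, the data come from an experiment (1) with the fixed plant $g$ that satisfies (A1) with white Gaussian noise. By the symmetry in Step 3, conditionally on $\xi'$ the same data come from such an experiment with the fixed plant $g'$.

Suppose an estimator of $g_1(0)$ were consistent in almost all of these experiments. By dominated convergence, it would converge in probability both to $0$ and to $1$ on our probability space. This is impossible. It remains to prove that property 1 holds almost surely, for then it also holds under almost every conditional law.

**Step 5: excitation.** Let $\Delta=\xi-\xi'$. Let $\eta$ be the signal that equals $\Delta_j*r$ on each $I_j$ and vanishes before time $M_{j_1}+1$. Then $u_1=\Delta*r-\eta$. For $h=(h_1,h_2)\in\ell_1$ this gives
$$
h*u=\kappa*r-h_1*\eta,\qquad \kappa:=h_2+h_1*\Delta , \tag{7}
$$
where $h_1*\Delta$ is the cascade of the two filters.

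Both $r$ and $\eta$ satisfy the hypothesis of Lemma 1. They are bounded. Given $L$, we can write $r=r^-+r^+$, with $r^-$ finitely supported and $r^+$ supported on $L\mathbb Z$. For large $j$ the filter $\Delta_j$ is supported on $L\mathbb Z$, so $\eta=\Delta_j*r^-$ on $I_j\setminus L\mathbb Z$. Finally,
$$
\sum_j\|\Delta_j*r^-\|_2^2\le\|r^-\|_2^2\sum_j\|\Delta_j\|_1^2<\infty .
$$

Fix a path on which (6) holds for all large $j$, and fix any $h\ne0$. Take $N=M_{j+1}$. Then $\|r\|_{[N]}^2\ge2T_j$, while $\|\eta\|_{[N]}^2\le2\sqrt{T_j\log T_j}$.

- If $\kappa\ne0$, then (7) and Lemma 1 applied to $r$ give $E_N(h)\ge c_hT_j$ for large $j$.
- If $\kappa=0$, then $h_1\ne0$. Lemma 1 applied to $\eta$ gives $E_N(h)\ge c_h\|\eta\|_{[N]}^2$ for large $j$.

In both cases there is $c_h>0$ such that
$$
E_{M_{j+1}}(h)\ge c_h\,\epsilon_j\sqrt{T_j\log T_j}\qquad\text{for all large }j. \tag{8}
$$
Note that $\log T_j$ is of order $j$. At $j=j_i$, (8) shows that $E_{N_i}(h)$ is at least a constant times $2^{-3i/2}\sqrt{N_i\log N_i}$. Hence $E_{N_i}(h)/\varphi(N_i)\to\infty$. For general $j$, the right side of (8) is at least a constant times $8^{j/2}j^{-7/10}$. Since $E_N(h)$ is nondecreasing in $N$, we get $E_N(h)\log N/\sqrt N\to\infty$.

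**Step 6: more inputs.** If $m>2$, feed the remaining channels with independent random signs, include these in $\mathcal F_0$, and give them zero impulse response in both plants. Because $L_j\to\infty$, the energies of $u_1$ and $u_2$ are $o(N)$. The argument of Corollary 1 then shows that, almost surely, $E_N(h)/N\to\sum_{i\ge3}\|h_i\|_2^2$ for all $h$. If this limit is positive, property 1 is immediate. If it is zero, Step 5 applies. $\square$

**Remark 1.** Theorem 1 identifies the weakest sufficient condition that can be expressed through a growth rate. A particular experiment may be informative with less energy, as Proposition 1 shows. The controllers in Theorem 3 are randomized and depend on the plant, so the theorem does not cover estimators that are told the feedback law.

## 4 Unknown initial conditions

We now drop the assumption of initial rest. Let
$$
y(t)=\sum_{k\ge0}g(k)^\top u(t-k)+v(t),\qquad t\ge1,\qquad \|u(t)\|_\infty\le1\ \text{ for all }t\in\mathbb Z, \tag{9}
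$$
where the *past* $\{u(t):t\le0\}$ is deterministic and unknown. The resulting transient tends to zero, but at no known rate. The relevant condition on the observed input is
$$
q(h):=\limsup_{t\to\infty}|(h*u)(t)|\ \ge\ c\,\|h\|_1\qquad\text{for all }h\in\ell_1 . \tag{10}
$$

**Theorem 4.** *Consider the model (9) with $m\ge1$.*

1. *For each $c>0$ there is an estimator with the following property. For every $g\in\ell_1$ and every past, under (A1), it converges to $g$ in $\ell_1$ on almost every path that satisfies (10). Feedback is allowed.*
2. *Let the input be deterministic and violate (10) for every $c>0$, and let $v$ be normalized white Gaussian noise. Then no estimator is consistent for all $g\in\ell_1$ and all pasts.*

*Proof.* **Part 1.** For each $n$, partition $[-1,1]^{mn}$ into finitely many cubes of side at most $1/n$, and let $J_n$ be their number. For $t\ge n$, let $\phi_n(t)$ stack $u(t),\dots,u(t-n+1)$. Call a cube $B$ *complete* once $\phi_n(t)$ has visited it $K_n=n^4J_n$ times. Let $\bar y_B$, $\bar\phi_B$ and $\bar v_B$ be the averages over those first $K_n$ visits.

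The visits are predictable, so the sum of the noise over the first $K_n$ visits, or over all visits if there are fewer, has second moment at most $\lambda^2K_n$. By Chebyshev's inequality, the probability that some complete cube has $|\bar v_B|>1/n$ is at most $\lambda^2/n^2$. Let $g^{(n)}$ be $g$ truncated to the lags smaller than $n$. Almost surely, for all large $n$ and all complete cubes,
$$
|\bar y_B-\bar\phi_B^\top g^{(n)}|\le\beta_n:=\|g-g^{(n)}\|_1+1/n .
$$

Say that the order $n$ is *ready* when its complete cubes satisfy
$$
\max_B|\bar\phi_B^\top\gamma|\ge\frac c2\|\gamma\|_1\qquad\text{for all }\gamma\in\mathbb R^{mn}.
$$
Under (10), every $n\ge2/c$ eventually becomes ready. Indeed, after a finite time all cubes that are visited infinitely often are complete. For each $\gamma$, the value $q(\gamma)$ is approached inside one of these cubes, and there $|(\phi_n(t)-\bar\phi_B)^\top\gamma|\le\|\gamma\|_1/n$.

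At time $N$, take the largest ready order $n\le N$, and let $\hat g_N$ minimize $\max_B|\bar y_B-\bar\phi_B^\top\gamma|$ over $\gamma\in\mathbb R^{mn}$. Put $\hat g_N=0$ if no order is ready. Then $n\to\infty$, and eventually $\|\hat g_N-g^{(n)}\|_1\le4\beta_n/c$. This tends to zero.

**Part 2.** Suppose that $\hat g_N$ is always consistent. Write $Y(g,\rho)$ for the noise-free output of the plant $g$ with past $\rho$. We construct finitely supported plants $g^j$, finitely supported pasts $\rho^j$ and times $N_j$, starting from $g^0=0$, $\rho^0=0$ and $N_0=0$.

Since $q$ is continuous on $\ell_1$ and (10) fails, there is a finitely supported $h^j$ with $\|h^j\|_1=4$ and $q(h^j)<2^{-j}$. We can write
$$
Y(h^j,\rho^{j-1})=\tau^j+e^j,
$$
where $e^j$ is finitely supported, $|\tau^j|\le2^{-j}$, and $\tau^j=0$ on $[N_{j-1}]$.

The Gaussian output laws with means $Y(g^{j-1}+h^j,\rho^{j-1})$ and $Y(g^{j-1},\rho^{j-1})+\tau^j$ are equivalent, because the means differ by $e^j$. So $\hat g_N\to g^{j-1}+h^j$ in probability under the second law too. Choose $N_j>N_{j-1}$ such that, under that law,
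$$
\mathbb P\big(\|\hat g_{N_j}-g^{j-1}-h^j\|_1\le1\big)\ge\tfrac12 . \tag{11}
$$

Now take $M$ so large that the times $1-M,\dots,N_j-M$ are negative, precede the support of $\rho^{j-1}$, and cannot affect the output of $g^{j-1}$ at positive times. Obtain $g^j$ by adding $2^{-j}\delta_M$ to the first channel of $g^{j-1}$. Obtain $\rho^j$ by giving the first channel of the past the value $2^j\tau^j(t)$ at time $t-M$, for $1\le t\le N_j$. Then
$$
Y(g^j,\rho^j)=Y(g^{j-1},\rho^{j-1})+\tau^j\qquad\text{on }[N_j].
$$
Later steps do not change the output on $[N_j]$, since their $\tau$ vanishes there.

The plants converge in $\ell_1$ to some $g$ with $\|g-g^{j-1}\|_1\le1$. The pasts converge pointwise to some $\rho$ bounded by $1$. By dominated convergence, $Y(g,\rho)=Y(g^j,\rho^j)$ on $[N_j]$. Thus (11) holds under $(g,\rho)$ for every $j$. On the event in (11) we have $\|\hat g_{N_j}-g\|_1\ge4-1-1=2$, which contradicts consistency. $\square$

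**Remark 2.** With a supremum in place of the limit superior, (10) is the known condition for robustly convergent identification under bounded adversarial noise (Partington, 1994; Partington and Mäkilä, 1994). The Chebyshev fit in Part 1 also comes from that theory.

The two forms of the condition are equivalent. Suppose that $h$ is finitely supported and $q(h)$ is small. An average of many widely separated delays of $h$ has the same $\ell_1$ norm, and its response is small at all times.

**Remark 3.** Independent random signs satisfy (10) almost surely with $c=1$. The Rudin–Shapiro sequence also has a flat spectrum (Queffélec, 2010), but it contains only $O(n)$ distinct words of length $n$ (Allouche and Shallit, 2003). By Hoeffding's inequality, some $h\in\{\pm1\}^n$ then has $q(h)=O(\sqrt{n\log n})$, so (10) fails. Coercivity of the input spectrum is therefore not necessary when the system is at rest, and not sufficient when its past is unknown.

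## 5 Conclusions

We have determined the excitation needed to identify a causal system about which only BIBO stability is known. For systems at rest with at least two inputs, finite input power and sub-Gaussian martingale difference noise, unknown feedback raises the required growth of the response energy from mere divergence to $\sqrt{N\log N}$. A linear program attains this rate, and no estimator works below it. When the past input is bounded but unknown, the exact condition on a bounded input is that of worst-case identification.

Two questions remain open. One is whether the closed-loop threshold is lower for a single input, where we have proved only sufficiency. The other is whether it is lower when the feedback law is known.
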